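# TWO MOMENTS FROM ONE IDENTITY: AN ELEMENTARY PROOF OF THE FED-MOZOO REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fed-MOZOO is a federated method for multi-objective online learning from two function values per round. Its regret theorem depends on one nontrivial estimate: the second moment of the two-point gradient estimator is linear in the dimension $d$. Existing analyses obtain this estimate from concentration of measure or from the Poincaré inequality on the sphere. We give a complete proof of the regret theorem that needs neither. Flipping the coordinates of the query direction one at a time turns the second moment into an instance of the integration by parts that already computes the mean. The argument applies directly to nonsmooth losses in every dimension. For $G$-Lipschitz losses it gives the optimal second moment $dG^2$ in place of $2dG^2$, so the theorem follows under its original assumptions with smaller constants.

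## 1 INTRODUCTION

In federated online optimization, several clients face changing losses and exchange models only occasionally (Patel et al., 2023). When gradients are unavailable, each client can estimate one from two function values. Anonymous (2026), which we call the source paper, combines this estimator with preference weights and periodic averaging in the algorithm Fed-MOZOO. Its Theorem 1 bounds the regret of both the local models and their average.

Most of that theorem is the usual analysis of projected gradient descent. The exception is the second moment of the estimator. Lipschitz continuity applied pointwise gives only $d^2G^2$, whereas the theorem needs $2dG^2$. The analyses known to us therefore use two separate tools: integration by parts for the mean, and a concentration or spectral theorem on the sphere for the second moment. This suggests a question: *Is the integration by parts enough for both?*

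We show that it is. Walk from a unit vector $u$ to $-u$ by changing one sign at a time. Each step is a chord of the unit ball parallel to a coordinate axis. The difference of the two function values is then a combination of $d$ chord slopes, and these slopes form a vector field to which the integration by parts applies.

Our contributions are the following:

- We derive both estimates for the two-point estimator from one identity, which we prove using the fundamental theorem of calculus. No concentration, spectral theory, Fourier expansion or mollification is involved, and $d=1$ is not a separate case.
- We deduce both inequalities of the source paper's Theorem 1, and its Corollary 1, with smaller constants and without introducing smoothed losses.

## 2 RELATED WORK

### 2.1 Two-Point Estimators and Federated Regret

Flaxman et al. (2005) computed the mean of the spherical estimator by Stokes' theorem, and Agarwal et al. (2010) studied the symmetric two-point version. Shamir (2017) proved that its second moment is $\mathcal O(dG^2)$ using concentration on the sphere. The source paper describes its Lemma 1 as following this approach. Our comparison is with its main text, as its appendices were not available to us.

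The shortest earlier route we know is that of Akhavan et al. (2023, Lemma 7), who invoke the spherical Poincaré inequality for smooth losses and $d\ge2$. Dorn et al. (2026, Lemma B.2) obtain the constant $2d$ for nonsmooth losses, using mollification and a separate argument for $d=1$. A self-contained version of this route must also prove the Poincaré inequality, for example by spherical harmonics or, for odd functions, by averaging Wirtinger's inequality over great circles. It must still compute the mean separately. We replace the Poincaré inequality and these extra steps by a telescoping sum and Jensen's inequality.

The federated part of our proof is standard, and we claim no new idea there. Like the source paper, we use the potential of Zinkevich (2003) and a drift bound of the kind familiar from local SGD (Stich, 2019).

### 2.2 Trace Inequalities and Coordinate Reflections

Our second-moment argument proves that $\int_{\mathbb S^{d-1}}h^2\le\int_{\|z\|\le1}\|\nabla h\|^2$ for odd $h$. This inequality is classical. It follows from the fact that the first nonzero Steklov eigenvalue of the ball is $1$, usually shown with spherical harmonics (see Girouard & Polterovich, 2017).

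Comparing antipodal points through single sign changes goes back to Enflo's (1969) inequality on the cube, a relative of the Efron–Stein inequality. Klartag (2011, Section 5) and Kolesnikov & Milman (2015, Section 5.4) combine sign changes with estimates along coordinate lines to prove Poincaré inequalities for unconditional measures. These are the closest precedents we know for our method. Testing against a divergence-free field is also an old idea, known as Thomson's principle. We use none of these results. What we add is the explicit field of chord slopes in Lemma 2, which makes a single identity suffice. We have not seen this construction used for the two-point estimator.

## 3 PROBLEM SETTING

We keep the setting of the source paper. There are $M$ clients, $P$ objectives and $T=KR$ rounds, split into $R$ blocks of length $K$. All norms are Euclidean. Write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $d\ge1$. Decisions lie in $\mathcal X=\{x:\|x\|\le B\}$, and $\delta>0$ is the query radius. In round $t$, client $m$ has losses $f^m_{t,1},\dots,f^m_{t,P}$.

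**Assumption 1** (Convex Lipschitz losses)**.** *Each $f^m_{t,p}$ is convex and $G$-Lipschitz on $\mathcal X+\delta\mathbb B$.*

A preference vector $\lambda_t$ in the probability simplex defines
$$\phi_t^m=\sum_{p=1}^P\lambda_{t,p}f^m_{t,p},\qquad \phi_t=\frac1M\sum_{m=1}^M\phi_t^m,\qquad x^\star\in\arg\min_{x\in\mathcal X}\sum_{t=1}^T\phi_t(x).$$
Each $\phi_t^m$ is again convex and $G$-Lipschitz. The losses and preferences are oblivious, meaning independent of the algorithm's random directions. We condition on them, so that they and $x^\star$ are deterministic.

Let $x_t^m$ be the model of client $m$ in round $t$, and let $\bar x_t=\frac1M\sum_m x_t^m$.

**Definition 1** (Local-play and global-model regret)**.**
$$\overline{\mathrm{Reg}}^\lambda_{T,\mathrm{loc}}=\frac1{MT}\sum_{t,m}\mathbb E\big[\phi_t^m(x_t^m)-\phi_t^m(x^\star)\big],\qquad \overline{\mathrm{Reg}}^\lambda_{T}=\frac1{T}\sum_{t}\mathbb E\big[\phi_t(\bar x_t)-\phi_t(x^\star)\big].$$

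Our target is Theorem 1 of the source paper. It states that for all $\eta,\delta>0$, with $Q=G\sqrt{2d}$, the algorithm of Section 4.2 satisfies
$$\overline{\mathrm{Reg}}^\lambda_{T,\mathrm{loc}}\le\frac{B^2}{2\eta T}+\frac{\eta Q^2}2+2G\delta,\qquad \overline{\mathrm{Reg}}^\lambda_{T}\le\frac{B^2}{2\eta T}+\frac{\eta Q^2}2+\eta GQ(K-1)+2G\delta.\tag{3.1}$$

We use two textbook facts about a $G$-Lipschitz function. It has a gradient of norm at most $G$ almost everywhere, and it obeys the fundamental theorem of calculus on segments.

## 4 FED-MOZOO AND ITS ESTIMATOR

### 4.1 Two moments of the two-point estimator

Let $u$ be uniform on the sphere $\mathbb S^{d-1}$ and $v$ uniform on the ball $\mathbb B$. An *$i$-chord* is a nonempty intersection of $\mathbb B$ with a line parallel to the coordinate vector $e_i$.

**Lemma 1** (Integration along chords)**.** *Let $h:\mathbb B\to\mathbb R$ be Lipschitz. Let $w:\mathbb B\to\mathbb R^d$ be bounded and Borel, with each component $w_i$ constant on every $i$-chord. Then*
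$$d\,\mathbb E\big[h(u)\langle w(u),u\rangle\big]=\mathbb E\langle\nabla h(v),w(v)\rangle.\tag{4.1}$$

*Proof.* Index the $i$-chords by their midpoints $y\in\mathbb B\cap e_i^\perp$, so that the endpoints are $y^\pm=y\pm\sqrt{1-\|y\|^2}\,e_i$. Let $\sigma$ be surface measure. The unit normal at $u$ is $u$, so projecting either hemisphere $\{\pm u_i>0\}$ onto $e_i^\perp$ gives $dy=|u_i|\,d\sigma$. Hence
$$\int_{\mathbb S^{d-1}}h\,w_i\,u_i\,d\sigma=\int\big(h(y^+)-h(y^-)\big)\,w_i(y)\,dy=\int_{\mathbb B}w_i\,\partial_ih,$$
where the second equality integrates $\partial_ih$ along each chord. Sum over $i$ and divide by $\mathrm{vol}(\mathbb B)=\sigma(\mathbb S^{d-1})/d$. (For $d=1$, both $\sigma$ and $dy$ are counting measures.) ∎

**Lemma 2** (Two-point estimator)**.** *Let $f$ be convex and $G$-Lipschitz on $\mathcal X+\delta\mathbb B$, let $x,x'\in\mathcal X$, and let $g=\frac d{2\delta}\big[f(x+\delta u)-f(x-\delta u)\big]u$. Then*
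$$\langle\mathbb Eg,\,x-x'\rangle\ge f(x)-f(x')-G\delta\qquad\text{and}\qquad\mathbb E\|g\|^2\le dG^2.\tag{4.2}$$

*Proof.* The function $h(z)=\big[f(x+\delta z)-f(x-\delta z)\big]/(2\delta)$ is odd and $G$-Lipschitz on $\mathbb B$, and $g=d\,h(u)\,u$.

**Mean.** Lemma 1 with constant fields $w$, together with the symmetry of $v$, gives $\mathbb Eg=\mathbb E\nabla h(v)=\mathbb E\nabla f(x+\delta v)$. By convexity,
$$\langle\mathbb Eg,x-x'\rangle\ge\mathbb Ef(x+\delta v)-\mathbb Ef(x'+\delta v)\ge f(x)-f(x')-G\delta.$$
The last step uses Jensen's inequality for the first term and the Lipschitz bound for the second.

**Second moment.** Let $s_i(z)$ be the slope of $h$ across the $i$-chord through $z$. If that chord has endpoints $y^\pm$, then
$$s_i(z)=\frac{h(y^+)-h(y^-)}{\|y^+-y^-\|},$$
with $s_i(z)=0$ if $y^+=y^-$. Let $\tau_i$ negate the first $i-1$ coordinates, and define
$$w_i(z)=s_i(\tau_iz).$$
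Then $|w_i|\le G$, and $w_i$ is constant on $i$-chords because $\tau_i$ maps $i$-chords to $i$-chords.

The unit vectors $\tau_iu$ and $\tau_{i+1}u$ differ by $2u_ie_i$, so they are the endpoints of an $i$-chord. Therefore $h(\tau_iu)-h(\tau_{i+1}u)=2u_iw_i(u)$. The sum over $i=1,\dots,d$ telescopes to $h(u)-h(-u)=2h(u)$, which gives
$$h(u)=\langle w(u),u\rangle.\tag{4.3}$$

The slope $s_i$ is the average of $\partial_ih$ over the chord, and $\tau_iv$ has the same law as $v$. Jensen's inequality on each chord therefore gives
$$\mathbb E\|w(v)\|^2=\sum_i\mathbb E\big[s_i(v)^2\big]\le\sum_i\mathbb E\big[(\partial_ih(v))^2\big]\le G^2.\tag{4.4}$$

Now apply (4.3), then Lemma 1, then Cauchy–Schwarz with (4.4):
$$\mathbb E\|g\|^2=d^2\,\mathbb E\big[h(u)\langle w(u),u\rangle\big]=d\,\mathbb E\langle\nabla h(v),w(v)\rangle\le dG^2.\qquad∎$$

### 4.2 Local steps and periodic averaging

Fed-MOZOO starts from $x_1^m=0$. In round $t$, each client draws a fresh independent direction $u_t^m$, uniform on $\mathbb S^{d-1}$, and computes
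$$g_t^m=\frac d{2\delta}\big[\phi_t^m(x_t^m+\delta u_t^m)-\phi_t^m(x_t^m-\delta u_t^m)\big]u_t^m,\qquad \widetilde x^m_{t+1}=\Pi_{\mathcal X}(x_t^m-\eta g_t^m).$$
Here $\Pi_{\mathcal X}$ is Euclidean projection. If $K$ divides $t$, every client sets $x_{t+1}^m=\frac1M\sum_j\widetilde x_{t+1}^j$. Otherwise $x^m_{t+1}=\widetilde x^m_{t+1}$.

All iterates lie in $\mathcal X$. Conditionally on the rounds before $t$, Lemma 2 thus applies to $g_t^m$ with $f=\phi_t^m$, $x=x_t^m$ and $x'=x^\star$.

## 5 THEORETICAL ANALYSIS

Two steps remain. We first bound the local-play regret and then the gap between the two regrets.

### 5.1 Regret of the local iterates

Let $V_t=\frac1M\sum_m\mathbb E\|x_t^m-x^\star\|^2$. Projection onto $\mathcal X$ does not increase the distance to $x^\star$. Averaging does not increase the mean squared distance to $x^\star$, by convexity. Expanding the square and applying (4.2), we obtain in every round
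$$V_{t+1}\le\frac1M\sum_m\mathbb E\|x_t^m-\eta g_t^m-x^\star\|^2\le V_t-\frac{2\eta}M\sum_m\mathbb E\big[\phi_t^m(x_t^m)-\phi_t^m(x^\star)\big]+2\eta G\delta+\eta^2dG^2.\tag{5.1}$$

### 5.2 From the local iterates to their average

Write $t=rK+1+q$ with $0\le q\le K-1$. In round $rK+1$ all clients hold the same point $a$, and each reaches $x_t^m$ by $q$ projected steps. The step in round $j$ has length at most $\eta\|g_j^m\|$, whose expectation is at most $\eta G\sqrt d$ by (4.2). Hence $\mathbb E\|x_t^m-a\|\le q\eta G\sqrt d$.

The same bound holds for $\mathbb E\|\bar x_t-a\|$ by the triangle inequality, so $\mathbb E\|\bar x_t-x_t^m\|\le2q\eta G\sqrt d$. The average of $2q$ over a block is $K-1$, and the losses are $G$-Lipschitz. Therefore
$$\overline{\mathrm{Reg}}^\lambda_T-\overline{\mathrm{Reg}}^\lambda_{T,\mathrm{loc}}=\frac1{MT}\sum_{t,m}\mathbb E\big[\phi_t^m(\bar x_t)-\phi_t^m(x_t^m)\big]\le\eta G^2\sqrt d\,(K-1).\tag{5.2}$$

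**Theorem 1** (Local-play and global-model regret)**.** *Suppose Assumption 1 holds and the losses and preferences are oblivious. For all $\eta,\delta>0$, Fed-MOZOO satisfies*
$$\overline{\mathrm{Reg}}^\lambda_{T,\mathrm{loc}}\le\frac{B^2}{2\eta T}+\frac{\eta dG^2}2+G\delta,\tag{5.3}$$
$$\overline{\mathrm{Reg}}^\lambda_{T}\le\frac{B^2}{2\eta T}+\frac{\eta dG^2}2+\eta G^2\sqrt d\,(K-1)+G\delta.\tag{5.4}$$
*In particular, both inequalities in (3.1) hold.*

*Proof.* Sum (5.1) over $t$, use $V_1\le B^2$ and $V_{T+1}\ge0$, and divide by $2\eta T$. This gives (5.3), and adding (5.2) gives (5.4). Since $G\sqrt d\le Q$, these imply (3.1). ∎

**Corollary 1** (Tuned stepsize)**.** *Let $A\ge d+2(K-1)\sqrt d$ and $\eta=B/(G\sqrt{TA})$. Then $\overline{\mathrm{Reg}}^\lambda_T\le BG\sqrt{A/T}+G\delta$. For the smallest such $A$ and $\delta=B/T$,*
$$\overline{\mathrm{Reg}}^\lambda_T\le BG\left(\sqrt{\frac dT}+\frac{\sqrt2\,d^{1/4}}{\sqrt R}+\frac1T\right).$$

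*Proof.* The right side of (5.4) is at most $B^2/(2\eta T)+\eta G^2A/2+G\delta$. Substitute $\eta$, then use $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $(K-1)/T\le1/R$. ∎

Taking $A=2d+2(K-1)\sqrt{2d}$ in the same calculation recovers Corollary 1 of the source paper with its original stepsize.

**Interpretation and a check.** For a linear loss $f(x)=\langle c,x\rangle$ with $\|c\|=G$, the field $w$ equals $c$ inside the ball and $\mathbb E\|g\|^2=dG^2$. The second-moment bound in Lemma 2 is therefore optimal in every dimension. The proof evaluates gradients only at a random point of the solid ball, where they exist almost surely. This is why it needs no mollification. The Poincaré route needs derivatives on the sphere, which is a null set.

**Scope.** The algorithm, assumptions, comparator and parameter ranges are those of the source paper. As there, the guarantee concerns the scalarized losses against an oblivious sequence.

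## 6 CONCLUSION

The Fed-MOZOO regret theorem follows from one integration by parts and the standard analysis of local projected gradient descent. A constant field in that identity gives the mean of the two-point estimator, and the field of chord slopes gives its optimal second moment. Lemma 2 does not involve the federated structure, so it can also replace the concentration step in other Euclidean analyses of this estimator.
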